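\documentclass[twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bK}{{\mathbf K}}
\newcommand{\bL}{{\mathbf L}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\V}{{\mathbf V}}
\newcommand{\I}{{\mathbf I}}
\newcommand{\bPi}{{\mathbf \Pi}}
\newcommand{\al}{{\boldsymbol\alpha}}
\newcommand{\cB}{\mathcal{B}}
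\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\FPCA}{{\rm FPCA}}
\newcommand{\SDR}{{\rm SDR}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Fair Principal Component Analysis with Partially Orthogonal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair Principal Component Analysis (FPCA) seeks a subspace that maximizes the smallest projected energy among $n$ targets. Its semidefinite relaxation (SDR) is tight when all the targets are orthogonal. For other targets, the standard guarantee attains the SDR value with about $\sqrt{2n}$ extra dimensions. We ask which pairs of targets need to be orthogonal, and answer in terms of the graph of pairs that are allowed to correlate. SDR is always tight if and only if this graph is a disjoint union of paths. Every other forest needs exactly one extra dimension. Treewidth $w$ needs at most $2w$, whatever the number of targets, and the number of extra dimensions is bounded on a class of graphs if and only if the treewidth is bounded. The upper bounds follow from a new rank reduction theorem for the two-sided constraint ${\bf 0}\preceq\bP\preceq\I$, which also covers dense Gram matrices with low rank off-diagonal blocks. As an application, we construct tight frames with prescribed norms and inner products.
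\end{abstract}

\begin{IEEEkeywords}
Fairness, PCA, SDP, Rank Reduction, Treewidth, Tight Frames
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{air} Principal Component Analysis (FPCA) chooses a low dimensional subspace that serves its worst target as well as possible. It models multicast beamforming \cite{sidiropoulos}, the design of a small filter bank for detecting known signals \cite{zw}, and dimensionality reduction for several populations \cite{samadi,tantipongpipat}. The problem is NP-hard and is usually approached via a semidefinite relaxation (SDR). A natural measure of the relaxation is the number of extra dimensions, or extra filters, that an actual projection needs in order to attain the relaxed value.

Samadi et al.\ \cite{samadi} showed that $n-1$ extra dimensions suffice for $n$ targets or groups. Tantipongpipat et al.\ \cite{tantipongpipat} improved this to $\lfloor\sqrt{2n+1/4}-3/2\rfloor$ by extending the extreme point argument of Pataki \cite{pataki}. Li and Xie \cite{lixie} recovered the same bound in a more general framework, and the case of two groups has been studied further in \cite{shen}. These results depend only on the number of targets. At the other extreme, Zalcberg and Wiesel \cite{zw} analyzed mutually orthogonal targets. Under a mild condition on the norms, they proved that all local optima are global and that SDR is tight for every $n$, although its solution may have full rank. The tightness is closely related to Horn's theorem on matrices with prescribed diagonal and spectrum \cite{horn}. We ask how much of this orthogonality is needed. If only some pairs of targets are orthogonal, which patterns keep the relaxation tight, and which keep it within a constant number of dimensions?

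Structural rank bounds are well known for the one-sided constraint $\bP\succeq{\bf 0}$. Entries on a graph of treewidth $w$ that have a positive semidefinite completion have one of rank at most $w+1$ \cite{lv,madani}, and there are extensions to sparse plus low rank data \cite{tangtoh}. These results do not apply to FPCA with more than one filter. Their completions do not respect $\bP\preceq\I$, and writing this constraint with a slack matrix involves every entry of $\bP$. We are not aware of an earlier bound of this type for the two-sided constraint.

Our main contribution is such a bound. Suppose that the targets can be split recursively so that the correlations between each part and the remaining targets have rank at most $k$. We prove that any matrix between ${\bf 0}$ and $\I$ can be replaced by one with the same trace, the same target energies, and at most $2k+1$ eigenvalues strictly between $0$ and $1$. Thus, $2k$ extra dimensions suffice for every $n$. The case $k=0$ contains Horn's theorem for projections. Together with lower bounds, this leads to a classification. The number of extra dimensions is a minor monotone parameter of the correlation graph, in the spirit of Colin de Verdi\`ere \cite{cdv}. It vanishes exactly on disjoint unions of paths, and it is bounded exactly when the treewidth is bounded.

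\subsection*{Notations:}
Matrices and vectors are real and are written in bold. We let $\cB=\{\bP:{\bf 0}\preceq\bP\preceq\I\}$. An eigenvalue of $\bP\in\cB$ is \emph{fractional} if it lies in $(0,1)$, and $\cF(\bP)$ is the span of the corresponding eigenvectors. Eigenvalues are counted with multiplicity. The orthogonal projection onto a subspace $\cF$ is $\bPi_\cF$. For $A\subseteq[n]$, the complement is $A^c$, and $\X_A$ is the matrix with columns $\x_i$, $i\in A$. The treewidth and pathwidth of a graph $\Gamma$ are ${\rm tw}(\Gamma)$ and ${\rm pw}(\Gamma)$; see \cite{bodlaender}.

\section{Problem formulation}
Let $\x_1,\dots,\x_n\in\R^d$ be the targets and let $\bG$ be their Gram matrix. We call $\x_i^T\bP\x_i$ the \emph{energy} of target $i$. For an integer $r\ge1$, define
\begin{align}
\FPCA(r)&=\max_{\bP\in\cB,\ \rank(\bP)\le r}\ \min_i\ \x_i^T\bP\x_i,\label{fpca}\\
\SDR(r)&=\max_{\bP\in\cB,\ \Tr(\bP)\le r}\ \min_i\ \x_i^T\bP\x_i.\label{sdr}
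\end{align}
Every $\bP\in\cB$ is dominated by the projection onto its range. Hence \eqref{fpca} is attained by a projection and agrees with the usual definition. Compressing $\bP$ to the span of the targets shows that both values depend only on $\bG$. Taking the columns of $\bG^{1/2}$ as targets shows that both are continuous in $\bG$.

Let $\Gamma$ be a graph on $[n]$. The targets, and their Gram matrix, \emph{fit} $\Gamma$ if $\x_i\perp\x_j$ whenever $i\ne j$ are not adjacent. We define $s(\Gamma)$ as the least integer $s\ge0$ such that
\begin{equation}\label{extra}
\FPCA(r+s)\ge\SDR(r)
\end{equation}
for all $r$ and all targets that fit $\Gamma$. Orthogonal targets correspond to the graph with no edges. If the rank is a hard constraint, then \eqref{extra} gives, for $r>s$,
$$\FPCA(r)\ge\SDR(r-s)\ge\left(1-\frac sr\right)\SDR(r).$$

Our upper bounds need less than sparsity. The \emph{cut rank} of a set $A\subseteq[n]$ is
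$$\kappa(A)=\rank\left(\X_{A^c}^T\X_A\right).$$
It has a geometric meaning in terms of the subspaces
\begin{gather*}
\cS_A={\rm span}\{\x_i:i\in A\},\\
\cU_A=\cS_A\cap\cS_{A^c}^\perp,\qquad \cW_A=\cS_A^\perp .
\end{gather*}
Indeed, $\cU_A$ is the kernel of $\X_{A^c}^T$ on $\cS_A$, so
\begin{equation}\label{kappa}
\begin{split}
\kappa(A)&=\dim\cS_A-\dim\cU_A\\
&=d-\dim\cU_A-\dim\cW_A .
\end{split}
\end{equation}
If $A\subseteq D$, then $\cU_A\subseteq\cU_D$ and $\cW_D\subseteq\cW_A$. If $A\cap B=\emptyset$, then $\cU_B\subseteq\cW_A$.

The trace and the energies of $\bP$ are its inner products with the generators of
$$\cL={\rm span}\{\I,\x_1\x_1^T,\dots,\x_n\x_n^T\}.$$
Checking each generator gives the identity that replaces orthogonality in our analysis:
\begin{equation}\label{decoupled}
\bu^T\bL\w=0\quad\text{for }\bu\in\cU_A,\ \w\in\cW_A,\ \bL\in\cL .
\end{equation}

Finally, a \emph{hierarchy} is a rooted binary tree of subsets of $[n]$. Its root is $[n]$, its leaves are the singletons, and each non-leaf $D$ is the disjoint union of an ordered pair of children $(A,B)$. We call $D=A\cup B$ a \emph{merge}.

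\section{Algorithm}
In this section, we describe a procedure that removes fractional eigenvalues while changing the trace and the energies by an arbitrarily small amount. We assume that the targets span $\R^d$.

The basic step receives $\bP\in\cB$, a symmetric matrix $\bC$ and $\delta\in(0,1)$. With $\cF=\cF(\bP)$, it solves
\begin{equation}\label{step}
\begin{array}{ll}
\max_{\bQ\in\cB}&\Tr(\bC\bQ)\\
{\rm s.t.}&\bQ-\bP=\bPi_\cF(\bQ-\bP)\bPi_\cF\\
&\Tr(\bL\bQ)=\Tr(\bL\bP)\quad\forall\,\bL\in\cL .
\end{array}
\end{equation}

\begin{proposition}\label{prop:step}
Let $\bQ$ solve \eqref{step}. There is a matrix $\bK\in\bC+\cL$, given by the Lagrange multipliers, with the following property. Define
\begin{align}
\cF'&=\{\z\in\cF:\ \y^T\bK\z=0\ \ \forall\,\y\in\cF\},\label{newF}\\
\bP'&=\bQ+\delta\,\bPi_{\cF'}\left(\tfrac12\I-\bQ\right)\bPi_{\cF'}.\label{newP}
\end{align}
Then $\bP'\in\cB$, $\norm{\bP'-\bQ}_2\le\delta$ and $\cF(\bP')=\cF'$.
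\end{proposition}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The perturbation in \eqref{newP} makes the new fractional space \emph{equal} to the kernel \eqref{newF}. This matters because the kernel inherits the structure of the targets, whereas an arbitrary subspace of it need not.

We choose $\bC$, but we have no control over the multipliers. Algorithm 1 therefore uses objectives that no element of $\cL$ can cancel. It handles each merge in two stages. Each stage has two subspaces $\cU,\cW$ from which the objective is built, and a subspace $\cZ$ on which the objective must vanish:
\begin{equation}\label{stages}
\begin{array}{c|ccc}
\text{stage}&\cU&\cW&\cZ\\\hline
1&\cU_D\cap\cW_B&\cW_A&(\cF\cap\cU_B)+(\cF\cap\cW_D)\\
2&\cU_B&\cW_B&\cF\cap\cW_D
\end{array}
\end{equation}
Here $\cF$ is the fractional space of the current $\bP$, so $\cZ$ is recomputed after every step.

\begin{algorithm}[H]
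\caption{Rank reduction along a hierarchy}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE targets, a hierarchy, $\bP\in\cB$, $\delta\in(0,1)$.
\STATE $\bP\leftarrow(1-\delta)\bP+\frac\delta2\I$
\FOR{each merge $D=A\cup B$, children before parents}
\FOR{stage $1$, then stage $2$, of \eqref{stages}}
\WHILE{there are nonzero $\bu\in\cF\cap\cU$ and $\w\in\cF\cap\cW\cap\cZ^\perp$ with $\bu\perp\w$}
\STATE solve \eqref{step} with $\bC=\bu\w^T+\w\bu^T$
\STATE $\bP\leftarrow\bP'$ as in \eqref{newP}
\ENDWHILE
\ENDFOR
\ENDFOR
\RETURN $\bP$
\end{algorithmic}
\end{algorithm}

We show below that the algorithm solves at most $d$ semidefinite programs. We assume that they are solved exactly, and make no claim about bit complexity.

{\bf Relation to other rank reduction methods:} The methods of \cite{tantipongpipat,lixie} rely on bounds that hold at every extreme point, and such bounds must grow with $n$. For orthonormal targets and $r=1$, the optimal set of SDR is a scaled copy of the set of correlation matrices, which has extreme points of rank about $\sqrt{2n}$ \cite{gpw}. The objective must therefore be chosen with care. The idea of forcing low rank through a designed linear objective was used for the one-sided constraint in \cite{madani}.

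\section{Analysis - the partially orthogonal case}
We consider two alternative assumptions:
\begin{enumerate}[label={\bf A\arabic*}:]
\item There is a hierarchy in which every set $A$ has $\kappa(A)\le k$.
\item The targets are ordered so that $\kappa([j])\le k$ for all $j$.
\end{enumerate}
The least $k$ in {\bf A1} is the real analogue of rank-width \cite{oum}. Assumption {\bf A2} says that $\bG$ is quasiseparable of order $k$ \cite{eidelman}. For $k=0$, both reduce to orthogonality.

\begin{theorem}\label{thm:main}
For every $\bP\in\cB$ there is a matrix in $\cB$ with the same trace, the same energies, and at most $m$ fractional eigenvalues, where
\begin{enumerate}[label=(\alph*)]
\item $m=2k+1$ under {\bf A1};
\item $m=2$ under {\bf A1} with $k=1$;
\item $m=k+1$ under {\bf A2};
\item $m=2w+1$ if the targets fit a graph of treewidth $w$.
\end{enumerate}
In each case, $\FPCA(r+m-1)\ge\SDR(r)$ for all $r$.
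\end{theorem}

\begin{proof}
We use three lemmas, proved in Appendices \ref{app:defect}--\ref{app:cost}. The first identifies a quantity that the multipliers cannot increase. For subspaces $\cU,\cW$, define the \emph{defect}
$$\Delta_\cF(\cU,\cW)=\dim\cF-\dim(\cF\cap\cU)-\dim(\cF\cap\cW).$$
By \eqref{kappa}, the defect of $(\cU_A,\cW_A)$ in $\R^d$ is $\kappa(A)$.

\begin{lemma}\label{lem:defect}
Let $\bK$ be symmetric, with $\bu^T\bK\w=0$ for all $\bu\in\cF\cap\cU$ and $\w\in\cF\cap\cW$. Then the subspace $\cF'$ in \eqref{newF} satisfies $\Delta_{\cF'}(\cU,\cW)\le\Delta_\cF(\cU,\cW)$.
\end{lemma}

The \emph{cost} of a merge $D=A\cup B$ is the smallest applicable value among
\begin{equation}\label{cost}
\begin{array}{ll}
\kappa(B)+\kappa(D)+1&\text{always},\\
\kappa(B)+\kappa(D)&\text{if }\cU_D\cap\cW_B=\cU_A,\\
\kappa(B)+1&\text{if }|A|=1 .
\end{array}
\end{equation}
The second lemma is the main step. It states that the costs do not accumulate along the hierarchy.

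\begin{lemma}\label{lem:merge}
Suppose that the targets span $\R^d$ and that every merge costs at most $m$, where $m\ge1$. Then Algorithm 1 stops after at most $d$ steps, with $\dim\cF\le m$.
\end{lemma}

Informally, the targets in each processed set see at most $m$ dimensions of $\cF$. Stage 2 makes the dimensions seen by $A$ and by $B$ overlap. By itself, it may leave a few additional dimensions at each merge, since the two sets interact with different outside targets. Stage 1 prevents this by first moving those interactions into the part seen by $A$.

\begin{lemma}\label{lem:cost}
In each of the cases (a)--(d), there is a hierarchy in which every merge costs at most $m$.
\end{lemma}

If the targets do not span $\R^d$, append an orthonormal basis of their orthogonal complement and merge its vectors one at a time above the root. The old costs are unchanged and the new ones are at most $1$.

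Now run Algorithm 1. The initialization and each step change the $i$'th energy by at most $\delta\norm{\x_i}^2$ and the trace by at most $\delta d$. The output lies in the compact set
$$\{\bQ\in\cB:\rank(\bQ-\bQ^2)\le m\}.$$
A limit point of the outputs as $\delta\to0$ proves the first claim.

Apply this claim to an optimal solution of \eqref{sdr}. If the result has no fractional eigenvalue, its rank is at most $r$. Otherwise, at most $r-1$ of its eigenvalues equal one, and its rank is at most $r-1+m$.
\end{proof}

The bound in (c) is sharp. For $k\ge1$, take the targets $\e_i$ and $\e_i+\e_j$ in $\R^{k+1}$, whose energies determine $\bP$. List first those that avoid coordinate $k+1$, then $\e_1+\e_{k+1}$, and then the rest. One side of each cut lies in a hyperplane, so {\bf A2} holds, and $\bP=\I/2$ keeps its $k+1$ fractional eigenvalues.

Case (a) extends to block FPCA, with objectives $\Tr(\X_i^T\bP\X_i)$ and blocks of any size, whenever {\bf A1} holds for a hierarchy of blocks. Multiply each $\X_i$ on the right by an orthogonal matrix so that its columns become orthogonal. This preserves the objectives. A subset of the columns of a block then has cut rank at most that of the block, so {\bf A1} holds for the individual columns.

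Under {\bf A2}, the rank reduction can be built into the relaxation.

\begin{proposition}\label{prop:one}
Assume {\bf A2} and that the targets span $\R^d$. There is an explicit symmetric $\bC$, depending only on the targets, such that for every $r$ and $\epsilon>0$, every solution of
\begin{equation}\label{tilted}
\max_{\bP\in\cB,\ \Tr(\bP)\le r}\ \left(\min_i\x_i^T\bP\x_i\right)+\epsilon\,\Tr(\bC\bP)
\end{equation}
has rank at most $r+k$ and all its energies are at least $\SDR(r)-4\epsilon r$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

For orthogonal targets, $\bC$ is the adjacency matrix of a path in the basis of normalized targets, and the rank is at most $r$. One additional linear term thus removes the full rank solutions reported in \cite{zw}.

We can now answer the question of which pairs must be orthogonal.

\begin{theorem}\label{thm:graph}
The parameter $s(\Gamma)$ has the following properties.
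\begin{enumerate}[label=(\alph*)]
\item If $\Gamma'$ is a minor of $\Gamma$, then $s(\Gamma')\le s(\Gamma)$.
\item $s(\Gamma)=0$ if and only if $\Gamma$ is a disjoint union of paths. Every other forest has $s(\Gamma)=1$.
\item $s(\Gamma)\le\min\{{\rm pw}(\Gamma),\,2\,{\rm tw}(\Gamma)\}$.
\item For every $w\ge3$, some graph of pathwidth at most $w$ has $s(\Gamma)\ge w-2$.
\item On any class of graphs, $s$ is bounded if and only if the treewidth is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

By (d), the pathwidth bound is optimal up to an additive $2$, and the treewidth bound is asymptotically optimal up to a factor of $2$. The lower bounds concern the objective value, so they apply to every rounding method.

The simplest forests that need an extra dimension are stars. For them, the difficulty is not specific to SDR.

\begin{proposition}\label{prop:hard}
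Given rational matrices $\x_i\x_i^T$, it is NP-hard to decide whether $\FPCA(2)\ge1$, even if all the targets but one are mutually orthogonal.
\end{proposition}
\begin{proof}
We reduce from PARTITION \cite{karp}, which asks whether positive integers $a_1,\dots,a_d$ have a signed sum equal to zero. Set
$$\tau_i=\frac1d+\frac{a_i^2}{\norm{\mathbf a}^2},\qquad \x_i=\frac{\e_i}{\sqrt{\tau_i}},\qquad \x_0=\frac{\mathbf 1}{\sqrt d}.$$
Let $\bP$ be a projection of rank at most $2$ with all energies at least $1$. Then $\bP\x_0=\x_0$ and $\bP_{ii}\ge\tau_i$. Since $\sum_i\tau_i=2$, these are equalities. Thus $\bP=\x_0\x_0^T+\bv\bv^T$ with $\bv\perp{\mathbf 1}$ and $|v_i|=a_i/\norm{\mathbf a}$, and the signs of $\bv$ solve the instance. Conversely, a solution defines such a $\bv$, and the resulting projection has all energies equal to $1$.
\end{proof}

We close this section with a consequence for frames. Vectors form a \emph{tight frame with bound one} for a space if their outer products sum to the identity on that space. In \cite{zw}, orthogonal FPCA was related to tight frames with prescribed norms. Theorem~\ref{thm:main} allows inner products to be prescribed as well, at the price of a few additional vectors.

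\begin{corollary}\label{cor:frame}
Let $\Gamma$ be a graph on $[n]$ of treewidth $w$, and let $\mathbf f_1,\dots,\mathbf f_n$ satisfy $\sum_i\mathbf f_i\mathbf f_i^T\preceq\I$. There is a tight frame $\mathbf g_1,\dots,\mathbf g_N$ with bound one for some Euclidean space, with $n\le N\le n+2w+3$, such that $\mathbf g_i^T\mathbf g_j=\mathbf f_i^T\mathbf f_j$ whenever $i=j\in[n]$ or $ij$ is an edge.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

The hypothesis is necessary, as it holds for any part of a tight frame with bound one. The proof also shows that a feasible linear program over $\cB$ whose data matrices fit a graph of treewidth $w$ has an optimal solution with at most $2w+3$ fractional eigenvalues.

\section{Examples}
We illustrate the bounds on three filter design problems. In each, the targets may have arbitrary amplitudes, and no pair of them needs to be orthogonal.

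\subsection{Delayed responses}
Let the targets be the impulse response of a causal filter with state dimension $k$, delayed by integers $\tau_1<\dots<\tau_n$ and observed in a finite window. The targets after the $j$'th vanish before time $\tau_{j+1}$. From that time on, each of the first $j$ targets is a fixed linear function of a state in $\R^k$. Hence {\bf A2} holds and $k$ extra filters suffice. For a second order filter and $n=5000$ delays, this gives $2$ extra filters, compared with $98$ in \cite{tantipongpipat}.

\subsection{A shared background}
Suppose that each target is the sum of its own signature and a vector from a common $k$-dimensional background, where the signatures are orthogonal to each other and to the background. Then $\bG$ is diagonal plus rank at most $k$. Assumption {\bf A2} holds in every order, and again $k$ extra filters suffice.

\subsection{Gaussian pulses}
Continuous time Gaussian pulses with distinct delays have, after normalization, $\bG_{ij}=\exp(-(\tau_i-\tau_j)^2)$. With the delays in increasing order, this matrix and its positive diagonal rescalings are strictly totally positive, so their eigenvalues are simple and positive \cite{gk}. This is the only property used in our proof of tightness for paths. Hence SDR is tight at every rank.

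\section{Conclusion}
We determined which patterns of orthogonality keep the relaxation of FPCA tight, and which keep it within a bounded number of dimensions. The answers are disjoint unions of paths and graphs of bounded treewidth, respectively. The main tool is a rank reduction for ${\bf 0}\preceq\bP\preceq\I$ whose guarantee depends on cut ranks and is independent of the number of targets.

Several questions remain. We do not know whether the factor $2$ in the treewidth bound is necessary. By Theorem~\ref{thm:graph}, the graphs with $s(\Gamma)\le1$ form a minor closed class, and it would be interesting to list its excluded minors. Finally, a practical version of Algorithm 1 requires a finite precision analysis.

\appendices

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}
We use the following standard fact. Let $\mathbf M$ be symmetric, and let $\bPi_+$ and $\bPi_0$ project onto its positive eigenspaces and its kernel. The maximizers of $\Tr(\mathbf M\Y)$ over $\cB$ are exactly
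\begin{equation}\label{maximizers}
\Y=\bPi_++\Y_0,\qquad {\bf 0}\preceq\Y_0\preceq\bPi_0 .
\end{equation}
Indeed, in an eigenbasis of $\mathbf M$, a maximizer has diagonal entry $1$ at each positive eigenvalue and $0$ at each negative one. A diagonal entry $0$ or $1$ of a matrix in $\cB$ forces the rest of its row to vanish.

Let the columns of $\V$ be an orthonormal basis of $\cF$, and let $\bPi$ project onto the eigenspace of $\bP$ with eigenvalue $1$. The feasible points of \eqref{step} are the matrices $\bPi+\V\Y\V^T$, where ${\bf 0}\preceq\Y\preceq\I$ and $\Y$ satisfies the linear equations given by $\cL$. The point $\bP$ corresponds to a matrix with ${\bf 0}\prec\Y\prec\I$. Therefore the equations have Lagrange multipliers \cite[Thm.~28.2]{rockafellar}. That is, for some $\bK\in\bC+\cL$, every optimal $\Y$ maximizes $\Tr(\V^T\bK\V\Y)$ over all of $\cB$.

Apply \eqref{maximizers} with $\mathbf M=\V^T\bK\V$, whose kernel corresponds to $\cF'$. The update \eqref{newP} replaces $\Y_0$ by $(1-\delta)\Y_0+\frac\delta2\bPi_0$. This is a change of norm at most $\delta/2$. After it, all eigenvalues on $\cF'$ are fractional and all the others are $0$ or $1$.\qed

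\section{Proof of Lemma~\ref{lem:defect}}\label{app:defect}
Consider the bilinear form $\bu^T\bK\z$ on $(\cF\cap\cU)\times\cF$. Its left kernel is $\cF'\cap\cU$, so its rank is
$$\rho=\dim(\cF\cap\cU)-\dim(\cF'\cap\cU).$$
Its right kernel has dimension $\dim\cF-\rho$ and contains both $\cF'$ and $\cF\cap\cW$. Hence
$$\dim\cF-\rho\ge\dim\cF'+\dim(\cF\cap\cW)-\dim(\cF'\cap\cW).$$
Substituting $\rho$ and rearranging gives the claim.\qed

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}
{\bf Each step decreases $\dim\cF$.} In stage 1, $\bu$ is orthogonal to all targets outside $A$, and $\w$ is orthogonal to all targets in $A$. In stage 2, the same holds with $B$ in place of $A$. Since also $\bu\perp\w$, we have $\bu^T\bL\w=0$ for all $\bL\in\cL$. Thus
$$\bu^T\bK\w=\bu^T\bC\w=\norm{\bu}^2\norm{\w}^2\ne0,$$
and $\cF'$ is a proper subspace of $\cF$. There are at most $d$ steps.

{\bf Protected pairs.} In both stages $\bu\perp\cZ$, because $\cU_B\subseteq\cU_D\perp\cW_D$ and $\cW_B\perp\cU_B$. We also chose $\w\perp\cZ$, so $\bC$ vanishes on $\cZ$. Call a pair of subspaces $(\cU',\cW')$ \emph{protected} if every element of $\cL$ vanishes on $\cU'\times\cW'$ as a bilinear form, and $\cZ$ contains $\cF\cap\cU'$ or $\cF\cap\cW'$. By Lemma~\ref{lem:defect}, a step does not increase the defect of a protected pair.

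By \eqref{decoupled}, the following pairs are protected during the merge $D=A\cup B$:
\begin{itemize}
\item $(\cU_E,\cW_E)$ for $E\supseteq D$, in both stages, since $\cW_E\subseteq\cW_D$;
\item $(\cU_E,\cW_E)$ for $E\cap D=\emptyset$, in both stages, since $\cU_E\subseteq\cW_D$;
\item $(\cU_B,\cW_B)$, in stage 1;
\item $(\cU_B,\cW_D)$, in stage 2, since $\cW_D\subseteq\cW_B$.
\end{itemize}

{\bf The invariant.} For a set $E$, define
$$h(E)=\dim\cF-\dim(\cF\cap\cW_E).$$
This is the dimension of $\X_E^T\cF$, so it never increases. We claim that between merges:
\begin{enumerate}[label=(\roman*)]
\item $\Delta_\cF(\cU_E,\cW_E)\le\kappa(E)$ for every set $E$ of the hierarchy that has not yet been merged into a parent;
\item $h(E)\le m$ for every singleton and for every set whose children have been merged.
\end{enumerate}
Initially $\cF=\R^d$. Then (i) is \eqref{kappa}, and (ii) holds because $h\le1$ on singletons.

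Consider a merge $D=A\cup B$. Every set covered by (i), other than $A$ and $B$, contains $D$ or is disjoint from it. Its pair is protected, so (i) holds after the merge. It remains to prove that $h(D)\le m$.

{\bf Stage 1.} Let $q=\Delta_\cF(\cU_B,\cW_D)$. We show that $q\le m$ when stage 1 ends. Since $\cU_B\perp\cW_D$, we have $q=\dim\cF-\dim\cZ$. Moreover, $\cZ\subseteq\cF\cap\cW_A$. If equality holds in this inclusion, then $q=h(A)\le m$.

Otherwise, there is a nonzero $\w\in\cF\cap\cW_A\cap\cZ^\perp$. Put
$$\cN=\cF\cap\cU_D\cap\cW_B .$$
The loop has stopped, so no nonzero vector of $\cN$ is orthogonal to $\w$. Hence $\dim\cN\le1$. If $\cU_D\cap\cW_B=\cU_A$, then all of $\cN$ is orthogonal to $\w$, and $\cN=\{{\bf 0}\}$. Now
$$\dim(\cF\cap\cU_D)+\dim(\cF\cap\cW_B)\le\dim\cF+\dim\cN,$$
which rearranges to
\begin{align*}
q&\le\Delta_\cF(\cU_B,\cW_B)+\Delta_\cF(\cU_D,\cW_D)+\dim\cN\\
&\le\kappa(B)+\kappa(D)+\dim\cN .
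\end{align*}
The second line holds because both pairs were protected throughout the stage. In addition, if $|A|=1$, then $\cF\cap\cW_D$ has codimension at most one in $\cF\cap\cW_B$, and
$$q\le\Delta_\cF(\cU_B,\cW_B)+1\le\kappa(B)+1 .$$
Thus $q$ is at most the cost \eqref{cost}, and $q\le m$.

{\bf Stage 2.} The pair $(\cU_B,\cW_D)$ is protected, so $q\le m$ remains true. The condition $\bu\perp\w$ is automatic in this stage, and $\cZ\subseteq\cF\cap\cW_B$. When the loop stops, one of the following therefore holds:
\begin{itemize}
\item $\cF\cap\cU_B=\{{\bf 0}\}$, and then $h(D)=q\le m$;
\item $\cF\cap\cW_B=\cF\cap\cW_D$, and then $h(D)=h(B)\le m$.
\end{itemize}
This proves the invariant. At the root, $\cW_{[n]}=\{{\bf 0}\}$, so $\dim\cF=h([n])\le m$.\qed

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
Case (a) follows from the first line of \eqref{cost}. Case (c) follows from the third, with $A=\{j+1\}$ and $B=[j]$.

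{\bf Case (b).} If one of $\kappa(A),\kappa(B),\kappa(D)$ is zero, order the children so that $\kappa(B)+\kappa(D)\le1$. The cost is then at most $2$. Otherwise all three equal one. We have
$$\cU_A\subseteq\cU_D\cap\cW_B,\qquad \cU_B\subseteq\cU_D\cap\cW_A,$$
and the two right hand sides intersect in $\cU_D\cap\cW_D=\{{\bf 0}\}$. If both inclusions were strict, then
\begin{align*}
\dim\cU_D&\ge\dim\cU_A+\dim\cU_B+2\\
&=\dim\cS_A+\dim\cS_B\ge\dim\cS_D,
\end{align*}
contradicting $\kappa(D)=1$. So the second line of \eqref{cost} applies in one of the two orders, and the cost is at most $2$.

{\bf Case (d).} For $w=0$ use (c), and let $w\ge1$. We use the elimination forest of a chordal supergraph with clique number $w+1$. It is a rooted forest on $[n]$ with two standard properties. Every edge of the graph joins a vertex to one of its ancestors. The set $T_v$, consisting of $v$ and its descendants, has at most $w$ neighbors outside it. Note that $\kappa(E)$ is at most the number of neighbors of $E$ outside $E$.

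We build $T_v$ from the sets $T_c$ of its children, adding them one at a time. Here $A$ is the union so far and $B$ is the next $T_c$, so $\kappa(B)\le w$. Every outside neighbor of $D$ is $v$ or an outside neighbor of $T_v$, so $\kappa(D)\le w+1$. No edge joins $A$ and $B$, so $\cS_A\perp\cS_B$. Thus $\cS_D\cap\cW_B=\cS_A$, which gives $\cU_D\cap\cW_B=\cU_A$. The cost is at most $2w+1$.

We then merge $A=\{v\}$ with the union $B$ of all the $T_c$, at cost at most $w+2\le2w+1$. Finally, the trees of the forest have cut rank zero and are merged at cost at most $1$.\qed

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}
Choose orthonormal bases $\bu_1,\dots,\bu_d$ and $\bv_1,\dots,\bv_d$ of $\R^d$ such that each $\cU_{[j]}$ is spanned by an initial segment of the first, and each $\cS_{[j]}$ by an initial segment of the second. Define
$$\bC=\sum_{c=1}^{d-k-1}\left(\bu_c\bv_{c+k+1}^T+\bv_{c+k+1}\bu_c^T\right).$$
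Then $\norm{\bC}_2\le2$, so $|\Tr(\bC\bP)|\le2r$ on the feasible set. Comparing a solution of \eqref{tilted} with a solution of \eqref{sdr} gives the bound on the energies.

We next claim that
\begin{equation}\label{band}
\bu_a^T\bL\bv_b=0\quad\text{for }\bL\in\cL,\ b>a+k .
\end{equation}
Let $j$ be the least index with $\dim\cU_{[j]}\ge a$. Then $\bu_a\in\cU_{[j]}$, and by \eqref{kappa},
$$\dim\cS_{[j]}\le\dim\cS_{[j-1]}+1\le(a-1)+k+1 .$$
Hence $\bv_b\in\cW_{[j]}$, and \eqref{band} follows from \eqref{decoupled}.

Let $b>a+k$. By \eqref{band} with $\bL=\I$, the product $(\bu_a^T\bv_{c+k+1})(\bu_c^T\bv_b)$ vanishes for all $c$. The first factor is zero when $c\ge a$, and the second when $c\le a$. So for any $\bK\in\epsilon\bC+\cL$,
$$\bu_a^T\bK\bv_b=\begin{cases}\epsilon&b=a+k+1,\\0&b>a+k+1.\end{cases}$$
This triangular structure shows that $\rank(\bK)\ge d-k-1$. The argument generalizes the classical one for tridiagonal matrices; see \cite{fiedler}.

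Write \eqref{tilted} with a variable $t\le\x_i^T\bP\x_i$. These constraints and the trace constraint are strictly feasible, so they have Lagrange multipliers. Every solution thus maximizes $\Tr(\bK\bP)$ over $\cB$ for some $\bK\in\epsilon\bC+\cL$. By \eqref{maximizers}, it has at most $k+1$ fractional eigenvalues. Its rank is at most $r+k$, as in the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
For $\bG\succeq{\bf 0}$, let $\sigma(\bG)$ be the least $s\ge0$ such that \eqref{extra} holds for all $r$ and all positive rescalings of the individual targets. Then $s(\Gamma)$ is the maximum of $\sigma(\bG)$ over the Gram matrices that fit $\Gamma$. A violation of \eqref{extra} is a strict inequality between continuous functions of $\bG$. Therefore,
\begin{equation}\label{lsc}
\bG_t\to\bG\quad\Longrightarrow\quad\liminf_t\sigma(\bG_t)\ge\sigma(\bG).
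\end{equation}
All our lower bounds use the following lemma.

\begin{lemma}\label{lem:schur}
If $\bG'$ is a limit of Schur complements of positive definite matrices that fit $\Gamma$, then $s(\Gamma)\ge\sigma(\bG')$.
\end{lemma}
\begin{proof}
By \eqref{lsc}, it suffices to prove $\sigma(\bG)\ge\sigma(\bG')$ when $\bG'$ is obtained from $\bG\succ{\bf 0}$ by eliminating a set $H$ of indices. In that case, $\bG'$ is the Gram matrix of the projections $\y_i$ of the targets $\x_i$, $i\notin H$, onto $\cW_H$.

Let $0\le s<\sigma(\bG')$. After rescaling, the vectors $\y_i$ violate \eqref{extra} for some $r$. Let $\bQ$ be an optimal solution of their relaxation, supported on $\cW_H$, and put $\bP_0=\bPi_{\cS_H}+\bQ$. All the energies $\x_i^T\bP_0\x_i$ are positive. Rescale each $\x_i$ so that its energy is one. For the new targets, $\SDR(r+|H|)\ge1$.

Suppose that a projection $\bP$ of rank at most $r+|H|+s$ attains the value $1$. In terms of the targets before this last rescaling, $\x_i^T\bP\x_i\ge\x_i^T\bP_0\x_i$ for all $i$. For $i\in H$, this forces $\bP\x_i=\x_i$. So $\bP=\bPi_{\cS_H}+\bP_1$, where $\bP_1$ is a projection of rank at most $r+s$ supported on $\cW_H$. For $i\notin H$ we get $\y_i^T\bP_1\y_i\ge\y_i^T\bQ\y_i$, contrary to the choice of $r$. Hence $\sigma(\bG)>s$.
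\end{proof}

{\bf Part (a).} Deleting an edge only restricts the targets. Deleting an isolated vertex is covered by Lemma~\ref{lem:schur}. It remains to consider the contraction of an edge $uv$ to a vertex named $u$. By \eqref{lsc}, some $\bG'\succ{\bf 0}$ that fits $\Gamma'$ has $\sigma(\bG')=s(\Gamma')$.

In the quadratic form $\al^T\bG'\al$, replace each monomial $\alpha_u\alpha_j$ by $\alpha_v\alpha_j$ whenever $j\ne u$ is not adjacent to $u$ in $\Gamma$. Then add $t(\alpha_v-\alpha_u)^2$. (A heavy edge is the usual way to model a contraction; see \cite{cdv}.) The new form fits $\Gamma$. With $\beta=\alpha_v-\alpha_u$, it equals
$$\al^T\bG'\al+2\beta\,\mathbf g^T\al+t\beta^2$$
for a fixed vector $\mathbf g$, so it is positive definite for large $t$. Eliminating $v$ means minimizing over $\beta$, and gives $\bG'-\mathbf g\mathbf g^T/t\to\bG'$. Lemma~\ref{lem:schur} applies.

{\bf Part (b).} Let $\Gamma$ be a disjoint union of paths, and order the vertices so that $\bG$ is tridiagonal. By continuity, we may assume that $\bG\succ{\bf 0}$ and that all $\bG_{i,i+1}$ are nonzero. Take $d=n$ and $r<n$, since $r\ge n$ is trivial. For $t>0$, let $\bP_t$ maximize
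$$g_t(\bP)=-\frac1t\log\sum_i\exp\left(-t\,\x_i^T\bP\x_i\right)$$
over the feasible set of \eqref{sdr}. By first order optimality, $\bP_t$ also maximizes $\Tr(\mathbf M\bP)$ there, where $\mathbf M=\sum_i\lambda_i\x_i\x_i^T$ and all $\lambda_i>0$. The matrix $\mathbf M$ has the same eigenvalues as $(\sqrt{\lambda_i\lambda_j}\,\bG_{ij})_{i,j}$. The latter is positive definite, tridiagonal and irreducible, so its eigenvalues are positive and simple. Thus $\bP_t$ is the projection onto the top $r$ eigenvectors of $\mathbf M$. The function $g_t$ lies below the minimal energy by at most $(\log n)/t$. Letting $t\to\infty$ gives $\FPCA(r)=\SDR(r)$.

Any other graph has a triangle or the star $K_{1,3}$ as a minor. Consider three unit vectors in the plane at angles of $120^\circ$, with Gram matrix $\bG'=\frac32\I-\frac12{\bf 1}{\bf 1}^T$. The matrix $\I/2$ gives $\SDR(1)\ge1/2$. Every line makes an angle of at least $60^\circ$ with the span of one of the three vectors, so $\FPCA(1)\le1/4$. Thus $\sigma(\bG')\ge1$, which settles the triangle. For $\eta>0$, the matrix
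$$\begin{pmatrix}2+\eta&{\bf 1}^T\\{\bf 1}&\frac32\I\end{pmatrix}$$
is positive definite and fits $K_{1,3}$. Eliminating the center gives $\bG'$ in the limit $\eta\to0$. By Lemma~\ref{lem:schur} and part (a), $s(\Gamma)\ge1$.

Now let $\Gamma$ be a forest, and root its trees. Build the subtree of each vertex $v$ by starting with $\{v\}$ and adding the subtrees of its children one at a time. All edges that leave such a set are incident to $v$, so its cut rank is at most one. Unions of whole trees have cut rank zero. Theorem~\ref{thm:main}(b) gives $s(\Gamma)\le1$.

{\bf Part (c).} The treewidth bound is Theorem~\ref{thm:main}(d). Pathwidth equals the vertex separation number \cite{kinnersley}: the vertices can be ordered so that each prefix contains at most ${\rm pw}(\Gamma)$ vertices with a neighbor outside it. Hence {\bf A2} holds with $k={\rm pw}(\Gamma)$.

{\bf Part (d).} Fix $p\ge2$. Let $\Y\in\R^{p\times N}$, $N\ge p$, have unit columns such that every unit vector is at distance less than $1/\sqrt p$ from one of them. A projection of rank $p-1$ annihilates a unit vector, so it gives some column an energy below $1/p$. The matrix $\I/p$ gives all of them energy $1/p$. Therefore
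$$\sigma(\Y^T\Y)\ge p-1 .$$

We realize $\Y^T\Y$ on a sparse graph. Consider a linear circuit with inputs $\alpha_1,\dots,\alpha_N$ and gates $\beta_g=\ell_g$, where each $\ell_g$ is a linear combination of earlier variables. Suppose that $p$ of the gates, called outputs, compute $\Y\al$. Let $\Gamma$ be any graph on the variables in which each gate and its arguments form a clique. Treating all variables as free, define
$$t\sum_g(\beta_g-\ell_g)^2+\sum_{g\text{ output}}\beta_g^2+\frac1t\norm{\al}^2 .$$
This form is positive definite and fits $\Gamma$. For fixed $\al$, the residuals $z_g=\beta_g-\ell_g$ are an invertible affine function of the gate variables. The outputs equal $\Y\al+\mathbf R\z$ for a fixed matrix $\mathbf R$. Minimizing over $\z$ gives the Schur complement
$$\Y^T\left(\I+\mathbf R\mathbf R^T/t\right)^{-1}\Y+\I/t,$$
which tends to $\Y^T\Y$ as $t\to\infty$. By Lemma~\ref{lem:schur},
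\begin{equation}\label{circuit}
s(\Gamma)\ge p-1 .
\end{equation}

Use the running sums $\beta_{ij}=\beta_{i-1,j}+\Y_{ji}\alpha_i$, where the terms $\beta_{0j}$ are omitted. In lexicographic order of $(i,j)$, the bags
$$\{\alpha_i\}\cup\{\beta_{i1},\dots,\beta_{ij}\}\cup\{\beta_{i-1,j},\dots,\beta_{i-1,p}\}$$
cover the required cliques, and each variable occurs in consecutive bags. They have size at most $p+2$, so we may take ${\rm pw}(\Gamma)\le p+1$. Set $p=w-1$.

{\bf Part (e).} One direction is (c). For the other, we first show that the graph in \eqref{circuit} can be planar. Pad $\Y$ with zero rows to an $N\times N$ matrix. By Gaussian elimination, it is a product of operations that scale one coordinate, possibly by zero, or add to it a multiple of an adjacent coordinate. Adjacent swaps are themselves products of such operations.

Start with a path on the inputs, and keep the $N$ current variables as a path along the outer face. For an operation on coordinate $j$, draw a new vertex in the outer face and join it to the current variables in positions $j-1$, $j$ and $j+1$, where these exist. It replaces the $j$'th variable on the path. The resulting graph $\Gamma_p$ is planar and contains the required cliques, so $s(\Gamma_p)\ge p-1$.

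Robertson and Seymour \cite{rs} proved that for every planar graph, all graphs of sufficiently large treewidth contain it as a minor. By part (a), all graphs of sufficiently large treewidth have $s\ge p-1$. Since $p$ is arbitrary, $s$ is unbounded on every class of unbounded treewidth.\qed

\section{Proof of Corollary~\ref{cor:frame}}\label{app:frame}
The Gram matrix $\bP$ of the $\mathbf f_i$ belongs to $\cB$. In $\R^n$, take the targets $\e_i$ for $i\in[n]$ and $\e_i+\e_j$ for each edge $ij$. Their energies determine the diagonal and the entries on the edges.

Fix a rooted tree decomposition of width $w$, and assign each target to a bag that contains its support. At each bag, merge one at a time the nonempty sets produced at its children and the targets assigned to it. A set formed at a bag shares with its complement only coordinates in that bag, so its cut rank is at most $w+1$. By Theorem~\ref{thm:main}(a), some $\bP'\in\cB$ agrees with $\bP$ on the diagonal and the edges, and has at most $2w+3$ fractional eigenvalues.

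Set $\mathbf g_i=(\bP')^{1/2}\e_i$ for $i\in[n]$. These vectors have the required inner products, and their outer products sum to $\bP'$. For each vector $\bv$ in an orthonormal eigenbasis of $\cF(\bP')$, with eigenvalue $\lambda$, append $\sqrt{1-\lambda}\,\bv$. The outer products now sum to the identity on the range of $\bP'$.\qed

\begin{thebibliography}{99}
\bibitem{sidiropoulos} N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, ``Transmit beamforming for physical-layer multicasting,'' \emph{IEEE Trans. Signal Process.}, vol. 54, 2006.
\bibitem{zw} G. Zalcberg and A. Wiesel, ``Fair principal component analysis and filter design,'' \emph{IEEE Trans. Signal Process.}, vol. 69, pp. 4835--4842, 2021. arXiv:2002.06557.
\bibitem{samadi} S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala, ``The price of fair PCA: One extra dimension,'' in \emph{NeurIPS}, 2018.
\bibitem{tantipongpipat} U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala, ``Multi-criteria dimensionality reduction with applications to fairness,'' in \emph{NeurIPS}, 2019. arXiv:1902.11281.
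\bibitem{pataki} G. Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol. 23, 1998.
\bibitem{lixie} Y. Li and W. Xie, ``On the partial convexification of the low-rank spectral optimization: Rank bounds and algorithms,'' arXiv:2305.07638.
\bibitem{shen} J. Shen, A. J. Davis, D. Lu, and Z. Bai, ``Hidden convexity of fair PCA and fast solver via eigenvalue optimization,'' arXiv:2503.00299.
\bibitem{horn} A. Horn, ``Doubly stochastic matrices and the diagonal of a rotation matrix,'' \emph{Amer. J. Math.}, vol. 76, 1954.
\bibitem{lv} M. Laurent and A. Varvitsiotis, ``A new graph parameter related to bounded rank positive semidefinite matrix completions,'' \emph{Math. Program.}, vol. 145, 2014.
\bibitem{madani} R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei, ``Finding low-rank solutions of sparse linear matrix inequalities using convex optimization,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
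\bibitem{tangtoh} T. Tang and K.-C. Toh, ``Exploring chordal sparsity in semidefinite programming with sparse plus low-rank data matrices,'' arXiv:2410.23849.
\bibitem{cdv} Y. Colin de Verdi\`ere, ``Multiplicities of eigenvalues and tree-width of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 74, 1998.
\bibitem{bodlaender} H. L. Bodlaender, ``A partial $k$-arboretum of graphs with bounded treewidth,'' \emph{Theoret. Comput. Sci.}, vol. 209, 1998.
\bibitem{gpw} R. Grone, S. Pierce, and W. Watkins, ``Extremal correlation matrices,'' \emph{Linear Algebra Appl.}, vol. 134, 1990.
\bibitem{oum} S. Oum and P. Seymour, ``Approximating clique-width and branch-width,'' \emph{J. Combin. Theory Ser. B}, vol. 96, 2006.
\bibitem{eidelman} Y. Eidelman and I. Gohberg, ``On a new class of structured matrices,'' \emph{Integral Equations Operator Theory}, vol. 34, 1999.
\bibitem{karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
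\bibitem{gk} F. R. Gantmacher and M. G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.
\bibitem{rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{fiedler} M. Fiedler, ``A characterization of tridiagonal matrices,'' \emph{Linear Algebra Appl.}, vol. 2, 1969.
\bibitem{kinnersley} N. G. Kinnersley, ``The vertex separation number of a graph equals its path-width,'' \emph{Inform. Process. Lett.}, vol. 42, 1992.
\bibitem{rs} N. Robertson and P. D. Seymour, ``Graph minors. V. Excluding a planar graph,'' \emph{J. Combin. Theory Ser. B}, vol. 41, 1986.
\end{thebibliography}

\end{document}
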